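# A Two-Bin Proof of the Square Root Law for the Variety Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models for trajectory prediction are often trained and compared with the variety, or Minimum over N (MoN), loss. Thiede and Brahma stated that for large $N$ its minimizer is approximately the normalized square root of the true density. We give a short, self-contained proof. After one change of variables, Jensen's inequality bounds the loss on a bin of any size by the mass that the model assigns to it. One bin and its complement then identify the minimizer. The argument covers all approximate minimizers and needs no regularity of the model. It also determines the scope of the law. For the Euclidean distance in $\mathbb R^n$ the exponent is $n/(n+1)$, as in quantization theory, so the square root holds in one dimension, where it was derived, and must be corrected in higher dimensions.

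## 1. Introduction

The future path of a pedestrian or a vehicle is uncertain, and a useful predictor has to offer several alternatives. A common way to encourage this is to draw $N$ predictions and penalize only the best one [6, 8]. Thiede and Brahma [12] asked which distribution this loss favours. Their Theorem 1 concerns a differentiable ground truth probability density function (PDF) $P_T$ with bounded support. It states that for large $N$ the best differentiable PDF is approximately $\sqrt{P_T}/C$.

Their argument is one-dimensional. It cuts the support into many small bins, replaces the number of samples in each bin by its mean, discards samples from other bins and treats the model as constant on each bin. It then evaluates and expands an order statistics integral and applies a Lagrange multiplier. The errors of these approximations are not estimated. Estimating them is delicate, because the minimizer changes with $N$ and could vary on ever finer scales.

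In this work we avoid these steps. Our proof uses one exchange of integrals and two applications of Jensen's inequality, together with Fatou's lemma and dominated convergence. We state the result in section 3 and note its consequences for evaluation in section 4 and for recovering $P_T$ in section 5. Complete proofs are in the supplementary material.

## 2. Related work

The MoN loss was used for point cloud generation by Fan, Su and Guibas [6] and for trajectory prediction in Social GAN [8]. In information theory it is the expected distortion of a random quantizer, a subject that goes back to Zador [13]. For the $s$-th power of the distance and a *fixed*, sufficiently regular model $P$, the loss is asymptotically proportional to $N^{-s/n}\int P_T P^{-s/n}$; see Graf and Luschgy [7, Section 9] and Cohort [5]. By Hölder's inequality this integral is smallest for $P\propto P_T^{n/(n+s)}$. The exponent and the constant in our theorem are therefore classical.

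That short calculation minimizes the limit of the losses. The theorem of [12] concerns the limit of their minimizers, which requires a lower bound for models that depend on $N$. We obtain such a bound directly, without the limiting functional. In related settings, Molchanov and Zuyev [10] study optimal Poisson intensities by variational methods, and Letzelter et al. [9] apply Zador's theorem to winner-takes-all learning with deterministic predictions.

Several of our ingredients are borrowed. Measuring distance in units of the local point density is the companding idea of Bennett [2]. Convexity of the loss in $P$ is used by Pronzato and Zhigljavsky [11] to characterize optimal random quantizers at finite $N$. Comparing a set with its complement is how the point density of deterministic quantizers is identified [4], [7, Section 7]. The packing bound in Proposition 1 is standard for nearest neighbours [3]. Our contribution is the one-bin estimate (5) and the short proof that it allows.

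## 3. The Minimum over N loss

Fix a norm on $\mathbb R^n$, with unit ball of volume $v$, and a power $s>0$. The loss of [12] has the Euclidean norm and $s=1$. We use the same letter for a PDF and its probability measure.

**Definition 1 (EMoN).** For a probability measure $P$ and a point $x\in\mathbb R^n$, let
$$\mathrm{EMoN}_P(x)=\mathbb E\min_{1\le i\le N}\|x-x_i\|^s,\qquad x_1,\dots,x_N\overset{\text{iid}}{\sim}P .$$

**Definition 2 (MoN loss).** For a target PDF $P_T$, let
$$L_N(P_T,P)=\int P_T(x)\,\mathrm{EMoN}_P(x)\,dx ,$$
and let $L_N^*$ be its infimum over differentiable PDFs $P$. Probability measures $P_N$ are *asymptotically optimal* if $L_N(P_T,P_N)\le(1+o(1))L_N^*$ as $N\to\infty$. Here $N$ may run through any infinite set of positive integers.

Exact minimizers are asymptotically optimal whenever they exist, and we need not assume that they do. Like the proof in [12], we work with the expected loss rather than its estimate from a dataset. Put
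$$\alpha=\frac sn,\qquad C=\int P_T^{1/(1+\alpha)}\,dx,\qquad Q=\frac{P_T^{1/(1+\alpha)}}{C},\qquad \kappa=\frac{\Gamma(1+\alpha)\,C^{1+\alpha}}{v^{\alpha}} .$$

**Theorem 1.** *Let $P_T$ be a continuous PDF with bounded support. Then $N^\alpha L_N^*\to\kappa$, and every asymptotically optimal sequence satisfies*
$$P_N(A)\longrightarrow Q(A) \tag{1}$$
*for every Borel set $A$ whose boundary has volume zero. In particular, for $n=s=1$,*
$$L_N^*\sim\frac{C^2}{2N}\qquad\text{and}\qquad P_N(A)\longrightarrow\frac1C\int_A\sqrt{P_T(x)}\,dx .$$

The last formula is the theorem of [12], with "approximately" meaning convergence of the mass of every bin, the quantity computed there. This is weak convergence of $P_N$ to $Q$ [1, Section 2]. For asymptotically optimal sequences it cannot be improved to $L^1$ convergence. Indeed, for $s=1$, moving each sample by at most $N^{-2}$ changes the loss by at most $N^{-2}$, and such moves can squeeze any model into arbitrarily narrow spikes.

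The square root appears whenever $s=n$, that is, when the loss decays like $1/N$. This is the condition mentioned at the end of the proof in [12], and it cannot be dropped. A continuous PDF with bounded support takes every value between $0$ and its maximum, so different powers of it are never proportional. For $s=1$ and $n\ge2$, the limit is therefore never $\sqrt{P_T}$ normalized. (An exponent near $1/2$ is reported in [12] for a ten-dimensional Gaussian at finite $N$. We have not repeated that experiment.)

To see where $Q$ comes from, measure volumes near $x$ in units of $1/Q(x)$. This turns the weight $P_T\propto Q^{1+\alpha}$ in the loss into $Q$. In the new units the problem looks homogeneous: a sample covers about the same $Q$-mass wherever it falls. Convexity then penalizes any uneven allocation of samples.

The following complement, which the proof of Theorem 1 does not use, shows that the limit itself nearly minimizes the loss.

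**Proposition 1.** *If in addition $s\le n$, then $L_N(P_T,Q)/L_N^*\to1$.*

## 4. MoN as a metric

Since $P_T\ne Q$, the constant sequence $P_T$ is not asymptotically optimal along any subsequence. Hence
$$\liminf_{N\to\infty}\frac{L_N(P_T,P_T)}{L_N^*}>1 .$$
For all large $N$, a benchmark based on MoN alone ranks the true distribution behind a flattened one by a fixed factor.

## 5. Recovering the ground truth PDF

The target is recovered from the limit as $P_T=Q^{1+s/n}/\int Q^{1+s/n}$. The compensation of [12], which raises a density to a power and renormalizes, is thus exact for $Q$ when the power is $1+s/n$. This identity concerns the joint density in $\mathbb R^n$ and need not hold for its marginals.

## 6. Conclusion

We derived the square root law from a convexity estimate on two bins. The proof applies to every asymptotically optimal sequence of models and gives the optimal loss to leading order. With no additional work it covers every dimension, norm and power of the distance, where the exponent becomes $n/(n+s)$.

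## Supplementary Material

### Proof of Theorem 1

For the square root law alone, the reader may set $n=s=\alpha=1$, in which case $\omega$ below is Lebesgue measure.

**Step 1: Change of variables.** Let $\omega(dt)=t^{\alpha-1}dt/\Gamma(\alpha)$ on $(0,\infty)$, so that
$$\int_0^\infty e^{-at}\,\omega(dt)=a^{-\alpha}\qquad(a>0). \tag{2}$$
Where $Q(x)>0$, let $B_u(x)$ be the closed ball with centre $x$ and volume $u/Q(x)$. Let $R$ be the distance from $x$ to the nearest sample, and set $W=NQ(x)\,vR^n$. Then $W>t$ exactly when all samples miss $B_{t/N}(x)$, and
$$P_T(x)R^s=C^{1+\alpha}(vN)^{-\alpha}\,Q(x)\,W^\alpha .$$
Since $\mathbb E\,W^\alpha=\Gamma(1+\alpha)\int\Pr(W>t)\,\omega(dt)$, we get $L_N(P_T,P)=\kappa N^{-\alpha}J_N(P,\mathbb R^n)$, where
$$J_N(P,G)=\int_0^\infty\!\!\int_G\bigl(1-P(B_{t/N}(x))\bigr)^N\,Q(dx)\,\omega(dt). \tag{3}$$

**Step 2: One bin.** Let $G$ be open and let $P_N$ be any probability measures with
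$$\limsup P_N(G)\le p . \tag{4}$$
We claim that
$$\liminf J_N(P_N,G)\ \ge\ \frac{Q(G)^{1+\alpha}}{p^{\alpha}}, \tag{5}$$
with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. As before, $N$ may run through a subsequence.

We may assume that $Q(G)>0$. We may also assume that (4) is strict, since the general case follows by decreasing $p$. Choose $\lambda>1$ with $\lambda P_N(G)\le p$ for large $N$. Take a compact set $K\subset G\cap\{Q>0\}$ with $w=Q(K)>0$, and let
$$S_y=\{x\in K:\ y\in B_u(x)\}$$
be the part of $K$ covered by a sample at $y$.

On $K$ the function $Q$ is uniformly continuous and bounded away from zero, and the radii of the balls $B_u(x)$ tend to zero uniformly as $u\to0$. So for all small $u$, every $y$ with $S_y\neq\emptyset$ lies in $G$ and satisfies $\sup_{S_y}Q\le\lambda m_y$, where $m_y=\inf_{S_y}Q$. Moreover, $S_y$ lies in the ball with centre $y$ and volume $u/m_y$. Hence $Q(S_y)\le\lambda u$. By Fubini's theorem, for small $u$ and large $N$,
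$$\int_K P_N(B_u(x))\,Q(dx)=\int_G Q(S_y)\,P_N(dy)\le pu .$$
Fix $t$ and put $u=t/N$. For large $N$, Jensen's inequality for the convex decreasing function $(1-z)^N$ on $[0,1]$ gives
$$\int_K\bigl(1-P_N(B_{t/N}(x))\bigr)^N Q(dx)\ \ge\ w\Bigl(1-\frac{pt}{wN}\Bigr)^N\longrightarrow\ w\,e^{-pt/w}.$$
By Fatou's lemma and (2), $\liminf J_N(P_N,G)\ge w^{1+\alpha}/p^\alpha$. Letting $K$ exhaust the open set $G\cap\{Q>0\}$ proves (5).

**Step 3: The optimal value.** Taking $G=\mathbb R^n$ and $p=1$ in (5) gives $\liminf N^\alpha L_N^*\ge\kappa$.

For the reverse bound, fix $\theta\in(0,1)$ and take a smooth, compactly supported PDF $P$ with $P>\theta Q$ on $\operatorname{supp}Q$. To obtain one, mollify $\theta Q$ finely and add $1-\theta$ times a smooth bump PDF that is positive on $\operatorname{supp}Q$. By continuity of $P$, the integrand in (3) tends to $e^{-tP(x)/Q(x)}\le e^{-\theta t}$.

To dominate the integrand, consider a ball $B$ centred in $\operatorname{supp}Q$. Either $P(B)=1$, or its radius is at most the diameter of $\operatorname{supp}P$. In the second case $P(B)\ge c\operatorname{vol}(B)$ for a constant $c>0$, because $P$ is bounded away from zero on a neighbourhood of $\operatorname{supp}Q$. In both cases the integrand is at most $e^{-ct/\max Q}$.

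Dominated convergence and (2) now give $\lim J_N(P,\mathbb R^n)\le\theta^{-\alpha}$. Letting $\theta\to1$ yields $N^\alpha L_N^*\to\kappa$.

**Step 4: Two bins.** Let $P_N$ be asymptotically optimal, so that $\limsup J_N(P_N,\mathbb R^n)\le1$ by Step 3. Put $q=Q(A)$, and let $p$ be the limit of $P_N(A)$ along any convergent subsequence. The interior and the exterior of $A$ are disjoint open sets of $Q$-mass $q$ and $1-q$. Applying (5) to both gives
$$1\ \ge\ \frac{q^{1+\alpha}}{p^\alpha}+\frac{(1-q)^{1+\alpha}}{(1-p)^\alpha}. \tag{6}$$
If $q\in\{0,1\}$, this forces $p=q$ at once. Otherwise it forces $0<p<1$, and the right side is the average of the strictly convex function $z^{-\alpha}$ at the points $p/q$ and $(1-p)/(1-q)$, with weights $q$ and $1-q$. The weighted mean of these points is $1$, so by Jensen's inequality the right side exceeds $1$ unless $p=q$. (For $\alpha=1$ it equals $1+\frac{(p-q)^2}{p(1-p)}$.)

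Every limit point of $P_N(A)$ therefore equals $Q(A)$, which proves (1). ∎

### Proof of Proposition 1

Fix $0<\delta<\max Q$ and let $K=\{Q\ge\delta\}$. Since $Q$ is bounded away from zero near $K$, the domination in Step 3 applies to $P=Q$ and balls centred in $K$. Thus $J_N(Q,K)\to Q(K)\le1$.

Outside $K$ we have $P_T\le C^{1+\alpha}\delta^\alpha Q$. The remaining part of the loss is therefore at most $C^{1+\alpha}\delta^\alpha\,\mathbb E R_0^s$, where $x_0,\dots,x_N$ are independent samples from $Q$ and $R_i=\min_{j\ne i}\|x_i-x_j\|$.

Let $D$ be the diameter of $\operatorname{supp}Q$. The open balls with centres $x_i$ and radii $R_i/2$ are disjoint and lie in one ball of radius $3D/2$, so $\sum_iR_i^n\le(3D)^n$. By symmetry and $\alpha\le1$,
$$\mathbb E R_0^s\le(\mathbb E R_0^n)^\alpha\le(3D)^sN^{-\alpha}.$$
Hence
$$\limsup N^\alpha L_N(P_T,Q)\le\kappa+C^{1+\alpha}(3D)^s\delta^\alpha .$$
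Now let $\delta\to0$. The matching lower bound is (5) with $G=\mathbb R^n$ and $p=1$. ∎
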